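\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\title{Logarithmic Regret in Every Two-Player Zero-Sum Game\\ with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a learner that controls both players of an unknown zero-sum matrix game and sees one $\sigma$-subgaussian payoff per round. Logarithmic external regret has been established for games with a unique pure equilibrium, while the known bounds for other games grow as $\sqrt T$. We give an Explore-Then-Commit algorithm whose external regret in \emph{every} game is at most $(2\sigma^2\omega+o(1))\ln T$. Here $\omega$ is a sum of inverse gaps over the actions that no equilibrium uses. Equilibria may be mixed and need not be unique, and the regret is bounded when every action is used by some equilibrium. On every Gaussian instance the constant $2\sigma^2\omega$ is optimal among algorithms that, like ours, have average play with mean squared duality gap $T^{-1+o(1)}$. When a unique pure equilibrium is promised, a second algorithm attains a constant that can be arbitrarily smaller, and we prove a matching lower bound for all consistent algorithms.
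\end{abstract}

\section{Introduction}
A finite two-player zero-sum game (TPZSG) is given by a matrix $A$ whose entries the row player wants to be large and the column player wants to be small. Under bandit feedback the matrix is unknown, and each round reveals only a noisy sample of the entry played \cite{odonoghue}. We work in the centralized model of Y{\i}lmaz and Dimitrakakis \cite{yd}, where one learner selects both actions.

For games with a unique pure Nash Equilibrium (NE), the main bound stated in \cite{yd} has logarithmic term $256\sigma^2\sum_{(i,j)}\Delta_{ij}^{-1}\ln T$, where $\Delta_{ij}$ is the duality gap of a non-equilibrium pair. Mixed equilibria are left there as an open direction. The strongest guarantees we know, those of Ito et al.\ \cite{ito25} and Abe et al.\ \cite{abe}, are logarithmic when the equilibrium is unique and pure, and contain a $\sqrt T$ term otherwise. In the pure case, their lower bounds cover only additive matrices $A(i,j)=a_i+b_j$, and the constants do not match.

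\paragraph{Contributions.} We remove both the purity and the uniqueness assumption, and we identify the leading constant. In every game, our first algorithm has external regret at most $(2\sigma^2(\omega_x+\omega_y)+o(1))\ln T$, with $\omega_x,\omega_y$ defined in \eqref{eq:omega} (Theorem~\ref{thm:main}). A lower bound matches this constant on every Gaussian game, for algorithms satisfying a second-moment condition that ours satisfies. Without that condition, we show that the order $\ln T$ is still necessary whenever $\omega_x+\omega_y>0$ (Theorem~\ref{thm:lower}). For bounded payoffs, the algorithm can also be given a nearly minimax guarantee at every horizon (Theorem~\ref{thm:guard}).

We then return to the class studied in \cite{yd}, where a unique pure NE is promised. For this class we obtain the exact constants for external regret, absolute Nash regret and the sum of duality gaps (Theorem~\ref{thm:pure}). For the Nash regret, the sum over all $ml-1$ suboptimal pairs of an $m\times l$ game shrinks to $m+l-2$ of its terms, and the factor $256$ becomes $2$.

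\section{Related Work}
Lai and Robbins \cite{lai} determined the optimal coefficient of $\ln T$ for multi-armed bandits, which are games with one column. Our lower bounds use their change of measure. The scheme of guessing from a short exploration, verifying the guess, and recovering after a rejection comes from structured bandits \cite{karnin,endopt}. Refuting each action through its cheapest opponent is the idea behind the optimal Condorcet dueling bandit algorithm of Komiyama et al.\ \cite{komiyama}. Section~\ref{sec:pure} extends it to games whose value is unknown.

For self-play, \cite{ito25} shows that two copies of Tsallis-INF \cite{zimmert} have regret $O(\sqrt{(|I|+|J|-2)T}+(\omega_x+\omega_y)\ln T)$ in our notation, where $I$ and $J$ are the maximal equilibrium supports. Their players are uncoupled, which ours are not. In the centralized model, \cite{abe} analyzes Thompson sampling for games with a unique NE. It bounds the cumulative duality gap, a larger quantity than external regret, by $O(\ln T)$ for a pure NE and by $O(\sqrt T)$ otherwise.

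Against an arbitrary opponent, polylogarithmic Nash regret is known for $2\times2$ games \cite{maiti} and for games with a pure NE \cite{ito26}. Zhang \cite{zhang} recently obtained $O(\ln^2T)$ for all games. Nash regret is at most the row player's external regret, so these results do not bound the latter. Like \cite{zhang}, we find equilibrium supports by thresholding nearly optimal strategies.

Jiang and Zhang \cite{jiang} showed that an equilibrium can be estimated with bias far below its standard deviation, namely $\widetilde O(1/N)$ from $N$ queries. Their queries incur no regret. Paying for them and then committing gives a bound of order $N+T/N\ge\sqrt T$. Our estimator is Landweber's iteration \cite{landweber} with double sampling \cite{baird}, a device that Gemp et al.\ \cite{gemp} applied to the squared norm of centered payoff vectors in games. We make the samples of this estimator part of equilibrium play, so that they cost nothing.

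\section{Preliminaries}
Unless stated otherwise, constants in $O(\cdot)$ and the meaning of ``large $T$'' depend only on $A$ and $\sigma$. We write $L=\ln T$ and assume $T\ge3$. The sum of the entries of a nonnegative vector or matrix $z$ is $|z|$. The norm $\|\cdot\|$ is Euclidean on vectors and is the operator norm on matrices.

\subsection{Two-Player Zero-Sum Games}
The action sets are $S_x=\{1,\dots,m\}$ and $S_y=\{1,\dots,l\}$. A strategy is a probability vector. Let $v=\max_p\min_qp^\top Aq$ be the value of the game, and let
\[
P^*=\{p: A^\top p\ge v\one\},\qquad Q^*=\{q: Aq\le v\one\}
\]
be the sets of optimal strategies. A pair $(i^*,j^*)$ is a pure NE if $A(i,j^*)\le A(i^*,j^*)\le A(i^*,j)$ for all $i,j$. It is \emph{strict} if these inequalities are strict for $i\ne i^*$ and $j\ne j^*$.

\begin{definition}
An action is \emph{essential} if some optimal strategy gives it positive probability. The sets of essential rows and columns are $I$ and $J$.
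\end{definition}

\subsection{Games with Bandit Feedback}
The learner knows $T$ and $\sigma>0$. In round $t$ it chooses $(i_t,j_t)$ and observes $r_t$. Each pair $(i,j)$ has its own independent sequence of iid payoffs, with mean $A(i,j)$ and $\sigma$-subgaussian noise. A game is \emph{Gaussian} if the noise is $\mathcal N(0,\sigma^2)$. Let $n_{ij}$ be the number of plays of $(i,j)$ in $T$ rounds, and put $N_i=\sum_jn_{ij}$ and $N'_j=\sum_in_{ij}$.

\subsection{Gap Notions}
Define $\alpha_i(q)=v-(Aq)_i$ and $\beta_j(p)=(A^\top p)_j-v$. At optimal strategies these gaps are nonnegative, and they vanish for essential actions. Our complexity measures are
\begin{equation}\label{eq:omega}
\omega_x=\min_{q\in Q^*}\sum_{i\notin I}\frac1{\alpha_i(q)},\qquad
\omega_y=\min_{p\in P^*}\sum_{j\notin J}\frac1{\beta_j(p)},
\end{equation}
with $1/0=\infty$. Both are finite, because there is a strictly complementary equilibrium $(p^+,q^+)$ (Lemma~\ref{lem:sc}). Fix minimizers $q^\circ,p^\circ$ and write $\alpha_i^\circ=\alpha_i(q^\circ)$ and $\beta_j^\circ=\beta_j(p^\circ)$. Put $g_i=(\alpha_i^\circ)^{-2}$ for $i\notin I$ and $g'_j=(\beta_j^\circ)^{-2}$ for $j\notin J$. Both vectors are zero on essential actions.

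\begin{lemma}\label{lem:kkt}
There is a vector $u^\circ$ supported on $I$, with $\one^\top u^\circ=0$ and with $u^\circ=0$ if $I=S_x$, such that
\begin{equation}\label{eq:kkt}
\big(A^\top(g+u^\circ)\big)_j\ge|g|v-\omega_x\qquad\text{for all }j\in J.
\end{equation}
Consequently,
\begin{equation}\label{eq:foc}
\sum_{i\notin I}g_i\,\alpha_i(q)\le\omega_x\qquad\text{for all }q\in Q^*.
\end{equation}
\end{lemma}
\begin{proof}
The case $I=S_x$ is trivial. Otherwise, near $q^\circ$ the set $Q^*$ coincides with the polytope of strategies supported on $J$ that satisfy $(Aq)_i=v$ for $i\in I$. The objective in \eqref{eq:omega} has gradient $A^\top g$ at $q^\circ$. The Karush--Kuhn--Tucker conditions therefore give a vector $u^\circ$ supported on $I$ and a scalar $\zeta$ such that $(A^\top(g+u^\circ))_j\ge\zeta$ on $J$, with equality on the support of $q^\circ$.

Since $A^\top p^+$ is constant on $J$, we may subtract a multiple of $p^+$ from $u^\circ$ and adjust $\zeta$ so that $\one^\top u^\circ=0$. Averaging over $q^\circ$ then gives $\zeta=\sum_ig_i(v-\alpha_i^\circ)=|g|v-\omega_x$. Averaging \eqref{eq:kkt} over any $q\in Q^*$ gives \eqref{eq:foc}.
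\end{proof}

Here and below, the statement for the other player follows by replacing $A$ with $-A^\top$.

\subsection{Regret Notions}
\begin{definition}[External and Nash regret]
As in \cite{yd,ito25}, the external regrets of the players are
\[
R_T^{\max}=\max_{i}\E\sum_{t=1}^T\big(A(i,j_t)-A(i_t,j_t)\big),\qquad
R_T^{\min}=\max_{j}\E\sum_{t=1}^T\big(A(i_t,j_t)-A(i_t,j)\big),
\]
and $R_T=R_T^{\max}+R_T^{\min}$. The Nash regret is $R_T^*=\E\sum_t(v-A(i_t,j_t))$.
\end{definition}

Comparing with the strategies $p^\circ$ and $q^\circ$ gives
\begin{equation}\label{eq:basic}
-R_T^{\min}\le R_T^*\le R_T^{\max},\qquad
R_T\ge\sum_{i\notin I}\alpha_i^\circ\,\E N_i+\sum_{j\notin J}\beta_j^\circ\,\E N'_j .
\end{equation}
The maxima in $R_T$ are outside the expectation, so errors of opposite sign in different runs can cancel. To control single runs we also use
\[
D_T=\max_i\sum_{t=1}^TA(i,j_t)-\min_j\sum_{t=1}^TA(i_t,j)\ \ge0,
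\]
which is $T$ times the duality gap of the average play.

\begin{definition}
An algorithm is \emph{consistent} if $R_T\le T^{o(1)}$ on every Gaussian $m\times l$ game. It is \emph{stable} if $\E D_T^2\le T^{1+o(1)}$ on every such game.
\end{definition}

Stability holds whenever $D_T=\widetilde O(\sqrt T)$ with probability $1-O(1/T)$. For $l=1$, every consistent algorithm is stable, since then $\E D_T=R_T$ and $D_T=O(T)$.

\section{ETC-VD Algorithm}\label{sec:main}
Algorithm~\ref{alg:vd} adds verification and debiasing (VD) to Explore-Then-Commit. Its parameters are
\[
\eps=L^{-1/4},\quad \gamma=L^{-1/8},\quad k_0=\lceil L^{3/4}\rceil,\quad
\eta=L^{-1/2},\quad K=\lceil L^2\rceil,\quad k_1=\lceil T/L^3\rceil .
\]
We write $h(d)=2\sigma^2L/d^2$. Every estimate and every test uses its own fresh samples, and ties are broken lexicographically.

\paragraph{Plans.} Given an estimate $\hat A$ with value $\hat v$, define $\hat\alpha_i,\hat\beta_j$ from $(\hat A,\hat v)$ as above. Set
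\begin{align*}
\hat P&=\{p:\hat\beta_j(p)\ge-2\eps\ \forall j\}, & \hat I&=\{i:\max_{p\in\hat P}p_i\ge\gamma\},\\
\hat Q&=\{q:\hat\alpha_i(q)\ge-2\eps\ \forall i\}, & \hat J&=\{j:\max_{q\in\hat Q}q_j\ge\gamma\}.
\end{align*}
Let $q$ minimize $\sum_{i\notin\hat I}1/\hat\alpha_i(q)$ over $\hat Q$, subject to
\begin{equation}\label{eq:plan}
q_j\ge\gamma\ \ (j\in\hat J),\qquad q_j=0\ \ (j\notin\hat J),\qquad \hat\alpha_i(q)\ge2\gamma\ \ (i\notin\hat I).
\end{equation}
Define $p$ symmetrically. The \emph{plan} is $(\hat v,\hat I,\hat J,p,q)$. It exists if both convex programs are feasible.

\paragraph{Verification.} Put $d_i=\eps$ for $i\in\hat I$ and $d_i=\hat\alpha_i(q)-\gamma$ for $i\notin\hat I$. To test row $i$, play $(i,j)$ exactly $\lceil h(d_i)q_j\rceil$ times for each $j\in\hat J$, obtaining sample means $\bar r_{ij}$. The test passes if
\begin{equation}\label{eq:test}
\sum_{j\in\hat J}q_j\bar r_{ij}\le(\hat Aq)_i+2\eps .
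\end{equation}
Column $j$ is tested symmetrically against $p$. It passes if its weighted mean is at least $(\hat A^\top p)_j-2\eps$.

\paragraph{Debiasing.} Let $\Pi$ be the matrix that subtracts from a vector the average of its coordinates, in the appropriate dimension. Start from $p^{(0)}=p$ and $q^{(0)}=q$, viewed as vectors on $\hat I$ and $\hat J$. For $s=1,\dots,K$, form four estimates $B_{s,1},\dots,B_{s,4}$ of the block of $A$ on $\hat I\times\hat J$, each from $k_1$ samples per pair, and set
\begin{equation}\label{eq:iter}
p^{(s)}=(\Id-\eta\,\Pi B_{s,1}\Pi B_{s,2}^\top)\,p^{(s-1)},\qquad
q^{(s)}=(\Id-\eta\,\Pi B_{s,3}^\top\Pi B_{s,4})\,q^{(s-1)} .
\end{equation}
The outputs are $\tilde p=p^{(K)}$ and $\tilde q=q^{(K)}$, extended by zeros. The iterates are not projected onto the simplex, so their means follow an exact linear recursion.

\paragraph{Commitment.} Let the matrix $z$ count the plays made so far outside $\hat I\times\hat J$, with $z=0$ on that block, and put $T'=T-|z|$. These plays unbalance the essential actions, and two linear programs correct for this. Among vectors with zero sum and $\ell_1$ norm at most $|z|/\gamma$, choose
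\begin{align*}
&u\text{ supported on }\hat I\text{ to maximize }\min_{j\in\hat J}\big(\hat A^\top(z\one+u)\big)_j,\\
&w\text{ supported on }\hat J\text{ to minimize }\max_{i\in\hat I}\big(\hat A(z^\top\one+w)\big)_i .
\end{align*}
The target counts on the block are
\begin{equation}\label{eq:W}
W=T'\tilde p\tilde q^\top+u\tilde q^\top+\tilde pw^\top ,
\end{equation}
and they sum to $T'$. To \emph{fill up to} $W$, round each entry up or down while preserving the sum. Then play each pair of the block until its total count, including all earlier phases, equals the rounded target.

\begin{algorithm}[ht]
\caption{ETC-VD (stopped after $T$ rounds)}\label{alg:vd}
\begin{algorithmic}[1]
\State Play every pair $k_0$ times to obtain $\hat A$, and compute its plan. \Comment{Exploration}
\State If the plan exists, test every row and every column. \Comment{Verification}
\If{there is no plan or some test fails} \Comment{Recovery}
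\State Replace $\hat A$ using $\lceil h(\eps)\rceil$ new plays of every pair, and recompute the plan.
\State If there is still no plan, play $(1,1)$ until the end.
\EndIf
\State Compute $\tilde p,\tilde q$ by \eqref{eq:iter}. \Comment{Debiasing}
\State If no count on the block exceeds its target, fill up to $W$. Otherwise play $(1,1)$ until the end.
\end{algorithmic}
\end{algorithm}

The algorithm is deterministic. Two players who know $m,l,T,\sigma$ and see the same payoffs can therefore each run it without communicating.

\begin{theorem}\label{thm:main}
For every $A\in\mathbb R^{m\times l}$ with $\sigma$-subgaussian payoffs, Algorithm~\ref{alg:vd} satisfies
\[
R_T^{\max}\le2\sigma^2\omega_x\ln T+O\big((\ln T)^{15/16}\big),\qquad
R_T^{\min}\le2\sigma^2\omega_y\ln T+O\big((\ln T)^{15/16}\big).
\]
If all actions are essential, both regrets are $O(1)$. Moreover, $\E D_T^2=O(T\ln^8T)$ in every game, so the algorithm is stable.
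\end{theorem}
\begin{proof}[Proof Sketch]
The final plan identifies $I$ and $J$ except with probability $O(1/T)$. Typically this takes about $2\sigma^2g_iL$ plays of each inessential row $i$. The means of the iterates \eqref{eq:iter} converge geometrically to optimal strategies, whatever the rank of the block. Debiasing uses $O(T/L)$ samples per essential pair, which is fewer than equilibrium play requires anyway. Only the plays in $z$ remain to be paid for, and Lemma~\ref{lem:kkt} gives their cost. The full proof is in Appendix~\ref{app:main}.
\end{proof}

By \eqref{eq:basic}, the two bounds also apply to $R_T^*$ and $-R_T^*$, respectively.

\begin{theorem}\label{thm:lower}
Let $A$ be any Gaussian game.
\begin{enumerate}
\item[(a)] Every stable algorithm has $\liminf_{T}R_T/\ln T\ge2\sigma^2(\omega_x+\omega_y)$.
\item[(b)] If some action is inessential, every consistent algorithm has $\liminf_TR_T/\ln T>0$.
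\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
A stable learner whose column play settles near $q$ must rule out that row $i$ is higher by slightly more than $\alpha_i(q)$. This takes about $2\sigma^2L/\alpha_i(q)^2$ samples. The learner may choose $q$, even at random, but \eqref{eq:foc} shows that no choice is cheaper than $q^\circ$. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

The remainder in Theorem~\ref{thm:main} is not uniform in $A$. Monitoring the debiasing phase adds a uniform guarantee.

\begin{theorem}\label{thm:guard}
Suppose that payoffs lie in $[-1,1]$ and $\sigma\le1$. The variant of Algorithm~\ref{alg:vd} in Appendix~\ref{app:guard} satisfies the bounds of Theorem~\ref{thm:main}. For an absolute constant $C$ and all $T\ge3$, it also satisfies $\max\{R_T^{\max},R_T^{\min}\}\le C\sqrt{(m+l)T}\,\ln^5T$.
\end{theorem}

\section{ETC-W Algorithm}\label{sec:pure}
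Let $\mathcal U$ be the class of games with exactly one pure NE $(i^*,j^*)$. The gaps of \cite{yd} are
\[
\Delta_{ij}=\max_{i'}A(i',j)-\min_{j'}A(i,j'),\qquad \Delta^*_{ij}=A(i^*,j^*)-A(i,j).
\]
We study $R_T^c=\sum_{i,j}c_{ij}\E n_{ij}$ for three nonnegative costs:
\[
c^{\rm ext}_{ij}=A(i^*,j)-A(i,j^*),\qquad c^{\rm Nash}_{ij}=|\Delta^*_{ij}|,\qquad c^{\rm gap}_{ij}=\Delta_{ij}.
\]
They satisfy $R_T^{\rm ext}\le R_T\le R_T^{\rm gap}$ and $|R_T^*|\le R_T^{\rm Nash}$. The analysis in \cite{yd} identifies $R_T$ with $R_T^{\rm gap}$. The two can differ, so we treat both.

In a game of $\mathcal U$, every row $i\ne i^*$ has an entry below $v$, since otherwise $(i,j^*)$ would be a second pure NE. Likewise, every column $j\ne j^*$ has an entry above $v$. We call such entries \emph{witnesses} (W). One witness is enough to refute an action, and choosing the cheapest leads to
\[
\kappa_c=\sum_{i\ne i^*}\ \min_{j:\Delta^*_{ij}>0}\frac{c_{ij}}{(\Delta^*_{ij})^2}
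+\sum_{j\ne j^*}\ \min_{i:\Delta^*_{ij}<0}\frac{c_{ij}}{(\Delta^*_{ij})^2}.
\]

\begin{algorithm}[ht]
\caption{ETC-W for the cost $c$ (stopped after $T$ rounds)}\label{alg:w}
\begin{algorithmic}[1]
\State Play every pair $k_0$ times to obtain $\hat A$.
\State Let $\hat\imath$ maximize $\min_j\hat A(i,j)$ and let $\hat\jmath$ minimize $\max_i\hat A(i,j)$. Compute $\hat\Delta^*$ and $\hat c$ from $(\hat A,\hat\imath,\hat\jmath)$.
\State In each row $i\ne\hat\imath$, select a pair minimizing $\hat c_{ij}/(\hat\Delta^*_{ij})^2$ subject to $\hat\Delta^*_{ij}\ge2\gamma$.
\State In each column $j\ne\hat\jmath$, do the same subject to $\hat\Delta^*_{ij}\le-2\gamma$.
\State Play $(\hat\imath,\hat\jmath)$ for $\lceil h(\eps)\rceil$ rounds and each selected pair for $\lceil h(|\hat\Delta^*_{ij}|-\gamma)\rceil$ rounds.
\If{a selection was impossible or a new sample mean differs from $\hat A$ by more than $2\eps$}
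\State Recompute $\hat\imath,\hat\jmath$ from $\lceil h(\eps)\rceil$ new plays of every pair.
\EndIf
\State Play $(\hat\imath,\hat\jmath)$ until the end.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pure}
Let $c$ be one of the three costs, and let $A\in\mathcal U$.
\begin{enumerate}
\item[(a)] With $\sigma$-subgaussian payoffs, Algorithm~\ref{alg:w} has $R_T^c\le2\sigma^2\kappa_c\ln T+O((\ln T)^{7/8})$. If the NE is strict, it also has $R_T=R_T^{\rm ext}$ for large $T$.
\item[(b)] Suppose that $A$ is Gaussian and $c_{ij}>0$ for all $(i,j)\ne(i^*,j^*)$. Every algorithm with $R_T^c\le T^{o(1)}$ on all Gaussian games in $\mathcal U$ has $\liminf_TR_T^c/\ln T\ge2\sigma^2\kappa_c$ on $A$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
The witnesses certify the equilibrium. Conversely, lifting a row just above $v$ moves the equilibrium to that row, so its witnesses must be sampled. No entry is a witness for both a row and a column, so these costs add. The full proof is in Appendix~\ref{app:pure}.
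\end{proof}

The positivity condition in (b) always holds for $c^{\rm gap}$. It holds for $c^{\rm ext}$ when the NE is strict, and for $c^{\rm Nash}$ when $v$ occurs only once in $A$. In particular, $2\sigma^2\kappa_{\rm ext}$ is the optimal constant for $R_T$ at every game of $\mathcal U$ with a strict NE. For the Nash regret, the constant simplifies to
\[
\kappa_{\rm Nash}=\sum_{i\ne i^*}\frac1{\Delta_{ij^*}}+\sum_{j\ne j^*}\frac1{\Delta_{i^*j}} .
\]

\section{Examples}
We compare the bounds by exact calculation. In rock--paper--scissors every action is essential, so Theorem~\ref{thm:main} gives bounded regret where \cite{ito25,abe} give $O(\sqrt T)$. For $0<\theta<1$, consider also
\[
A_1=\begin{pmatrix}0&0\\-1&0\\0&-1\end{pmatrix},\qquad
A_2=\begin{pmatrix}0&1\\-\theta&-1\end{pmatrix},\qquad
A_3=\begin{pmatrix}0&1\\-\theta^2&-\theta\end{pmatrix}.
\]

In $A_1$ every column strategy is optimal, $\omega_y=0$, and $\omega_x=\min_q(1/q_1+1/q_2)=4$. The objective is infinite at both pure columns, so the choice among equilibria matters.

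In $A_2$ we have $\kappa_{\rm ext}\le2+\theta$, whereas $\omega_x+\omega_y=1+1/\theta$. On $\mathcal U$, Theorem~\ref{thm:pure} therefore improves the coefficient of \cite{ito25} by an unbounded factor.

In $A_3$ we have $\kappa_{\rm gap}\ge\kappa_{\rm ext}=1+\theta^{-2}$, whereas $\sum_{(i,j)\ne(1,1)}\Delta_{ij}^{-1}\le2+\theta^{-1}$. By Theorem~\ref{thm:pure}(b), no algorithm has $R_T\le(C+o(1))\sigma^2\sum\Delta_{ij}^{-1}\ln T$ throughout $\mathcal U$ with an absolute constant $C$. Hence the logarithmic term of \cite[Theorem~3]{yd} cannot bound the external regret by itself; the full statement there also carries a term of order at least $\sqrt T$. This is why our external regret bounds use different gaps.

\section{Discussion}
Under centralized control, the external regret of a zero-sum game is governed by its inessential actions. It can be kept bounded when there are none, and it is of order $\ln T$ otherwise. Estimating the equilibrium probabilities adds nothing to the leading term.

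The logarithmic bounds concern regret with the maximum outside the expectation, as in \cite{yd,ito25}. For the realized quantity $D_T$ we prove only $\widetilde O(\sqrt T)$. Our parameters were chosen to keep the proofs short, and the leading term dominates only at very large horizons. We leave open a remainder that is polynomial in the conditioning of the game, the optimal constant over all games without stability, and logarithmic regret in mixed games for uncoupled dynamics.

\appendix

\section{Useful Properties}
\begin{lemma}[Strict complementarity \cite{gt}]\label{lem:sc}
There are $p^+\in P^*$ and $q^+\in Q^*$ with supports $I$ and $J$ such that $\alpha_i(q^+)>0$ for all $i\notin I$ and $\beta_j(p^+)>0$ for all $j\notin J$.
\end{lemma}

\begin{lemma}[Hoffman's bound \cite{hoffman}]\label{lem:hoff}
There is $H=H(A)<\infty$ such that, for every $\delta\ge0$, each strategy $q$ with $Aq\le(v+\delta)\one$ lies within $\ell_1$ distance $H\delta$ of $Q^*$. The symmetric statement holds for $P^*$.
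\end{lemma}

\begin{lemma}[{\cite[Theorem 5.3 and Lemma 5.4]{book}}]\label{lem:tail}
Let $q$ be a probability vector. Let $\bar r_j$ be independent sample means, each formed from a fixed number of at least $hq_j$ independent $\sigma$-subgaussian payoffs. Then $\sum_jq_j\bar r_j$ exceeds its mean by $d>0$ or more with probability at most $\exp(-hd^2/(2\sigma^2))$. The same bound holds for the lower tail. For $h=h(d)$ it equals $1/T$.
\end{lemma}

\begin{lemma}\label{lem:com}
Let $A,A'$ be Gaussian games, and let $X\in[0,T]$ be determined by the history. If $\E_AX\le T^{o(1)}$ and $\E_{A'}[T-X]\le T^{o(1)}$, then
\[
\sum_{i,j}\big(A(i,j)-A'(i,j)\big)^2\,\E_An_{ij}\ge(2\sigma^2-o(1))L .
\]
\end{lemma}
\begin{proof}
By Markov's inequality, $\Prob_A(X>T/2)+\Prob_{A'}(X\le T/2)\le T^{-1+o(1)}$. By the Bretagnolle--Huber inequality \cite[Theorem 14.2]{book}, this sum is at least $\frac12\exp(-\mathrm{KL}(\Prob_A,\Prob_{A'}))$. The divergence equals the left side of the claim divided by $2\sigma^2$ \cite[Lemma 15.1]{book}.
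\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We may assume that $T$ is large, since bounded horizons are absorbed by the constants. Note that $\eps=\gamma^2$ and $L\sqrt\gamma=L^{15/16}$.

\subsection{The plan}
Call $\hat A$ \emph{accurate} if all its entries are within $\eps$ of those of $A$. Call a plan \emph{valid} if, for all $i$ and $j$,
\begin{equation}\label{eq:valid}
(Aq)_i\le\hat v+5\eps-\gamma\,\mathbb I\{i\notin\hat I\},\qquad
(A^\top p)_j\ge\hat v-5\eps+\gamma\,\mathbb I\{j\notin\hat J\}.
\end{equation}
Validity implies $|\hat v-v|\le5\eps$, because $\min_j(A^\top p)_j\le v\le\max_i(Aq)_i$. A plan computed from an accurate estimate is valid, by \eqref{eq:plan} and the definitions of $\hat P,\hat Q$.

\begin{lemma}\label{lem:plan}
For large $T$ the following hold.
\begin{enumerate}
\item[(a)] A valid plan has $\hat I=I$ and $\hat J=J$, and $p,q$ lie within $O(\eps)$ of $P^*,Q^*$.
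\item[(b)] If $\hat A$ is accurate, its plan exists. It satisfies $\hat\alpha_i(q)=\alpha_i^\circ+O(\sqrt\gamma)$ for $i\notin I$ and $\hat\beta_j(p)=\beta_j^\circ+O(\sqrt\gamma)$ for $j\notin J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $Aq\le(v+10\eps)\one$, so Lemma~\ref{lem:hoff} gives $q^*\in Q^*$ within $10H\eps$ of $q$. For $j\in\hat J$ we get $q^*_j\ge\gamma-O(\eps)>0$, so $\hat J\subseteq J$. For $i\notin\hat I$ we get $\alpha_i(q^*)\ge\gamma-O(\eps)>0$, so $I\subseteq\hat I$. The same argument for $p$ gives the reverse inclusions.

(b) Accuracy gives $|\hat v-v|\le\eps$, and hence $|\hat\alpha_i-\alpha_i|\le2\eps$ at every strategy. Thus $Q^*\subseteq\hat Q$, and each point of $\hat Q$ is within $4H\eps$ of $Q^*$. Since $4H\eps<\gamma\le\min_{j\in J}q_j^+$, we obtain $\hat J=J$. Likewise $\hat I=I$.

Put $\lambda=\gamma/\min_{j\in J}q^+_j$. The strategy $(1-\lambda)q^\circ+\lambda q^+$ lies in $\hat Q$, satisfies \eqref{eq:plan}, and has objective $\omega_x+O(\gamma)$. So the minimizer $q$ exists, and its gaps $\hat\alpha_i(q)$, $i\notin I$, are bounded below by a positive constant. Take $q^*\in Q^*$ within $4H\eps$ of $q$, and put $a_i=\alpha_i(q^*)=\hat\alpha_i(q)+O(\eps)$. Then $\sum_{i\notin I}1/a_i\le\omega_x+O(\gamma)$. Together with \eqref{eq:foc}, this gives
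\[
\sum_{i\notin I}\frac{g_i(a_i-\alpha_i^\circ)^2}{a_i}
=\sum_{i\notin I}g_ia_i-2\omega_x+\sum_{i\notin I}\frac1{a_i}\le O(\gamma).
\]
As $a_i=O(1)$, we conclude that $a_i=\alpha_i^\circ+O(\sqrt\gamma)$. The argument for $p$ is symmetric.
\end{proof}

Let $\mathcal F$ be the history before debiasing. It spans $O(L^{3/2})$ rounds, because all test radii are at least $\eps$. Let $\mathcal V$ be the event that the final plan exists and is valid. Let $\mathcal E$ be the event that the first estimate is accurate and all tests pass. Both events are determined by $\mathcal F$, and $\mathcal E\subseteq\mathcal V$.

\begin{lemma}\label{lem:events}
$\Prob(\mathcal V^c)=O(1/T)$ and $\Prob(\mathcal E^c)=O(L^{-2})$.
\end{lemma}
\begin{proof}
Condition on the exploration phase and suppose that it yields a plan. By Lemma~\ref{lem:tail}, $(Aq)_i\le\sum_jq_j\bar r_{ij}+d_i$ except with probability $1/T$. If this holds and \eqref{eq:test} passes, then $(Aq)_i\le(\hat Aq)_i+2\eps+d_i$. The right side is at most $\hat v+5\eps$ for $i\in\hat I$, and it equals $\hat v+2\eps-\gamma$ otherwise. Columns are symmetric. Thus an invalid plan passes with probability at most $(m+l)/T$. A recovery estimate is inaccurate with probability at most $2ml/T$. With Lemma~\ref{lem:plan}(b), this proves the first claim.

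The first estimate is inaccurate with probability at most $2ml\exp(-L^{1/4}/(2\sigma^2))$. If it is accurate, then $d_i=O(1)$, and the test of row $i$ fails only if its statistic exceeds its mean by $\eps$. This has probability at most $\exp(-L\eps^2/d_i^2)=\exp(-\Omega(\sqrt L))$. The same holds for columns, and a union bound proves the second claim.
\end{proof}

\subsection{The debiased strategies}
\begin{lemma}\label{lem:debias}
On $\mathcal V$ there are $\bar p\in P^*$ and $\bar q\in Q^*$, determined by $\mathcal F$ and within $O(\eps)$ of $p$ and $q$, with the following properties. We have $\bar p_i\ge\gamma/2$ for $i\in I$ and $\beta_j(\bar p)\ge\gamma/2$ for $j\notin J$. Conditionally on $\mathcal F$, the vectors $\tilde p$ and $\tilde q$ are independent, and
\begin{enumerate}
\item[(a)] $\|\E\tilde p-\bar p\|=O(T^{-2})$;
\item[(b)] $\E\|\tilde p\|^2\le\exp(O(L^{3/2}))$;
\item[(c)] $\|\tilde p-\bar p\|=O(L^4/\sqrt T)$ on an event $\mathcal G$ of probability at least $1-\exp(-\Omega(L^2))$.
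\end{enumerate}
The symmetric statements hold for $\bar q$ and $\tilde q$, with the same event $\mathcal G$.
\end{lemma}
\begin{proof}
All expectations in this proof are conditional on $\mathcal F$. Independence holds because the two recursions use disjoint samples.

Let $B$ be the block of $A$ on $I\times J$. Put $G=\Pi B\Pi B^\top$ and $G_s=\Pi B_{s,1}\Pi B_{s,2}^\top$. The matrices $G_s$ are independent and have mean $G$. Let $Z\subseteq\mathbb R^I$ be the space of vectors with zero sum. The map $G$ sends $Z$ into itself and agrees there with $(\Pi B\Pi)(\Pi B\Pi)^\top$. It is therefore symmetric and positive semidefinite on $Z$, with kernel
\[
Z_0=\{\xi\in Z:\Pi B^\top\xi=0\}.
\]
For large $T$, the eigenvalues of $\Id-\eta G$ on $Z$ lie in $[0,1]$.

Let $p^*$ be the point of $P^*$ nearest to $p$. Define $\bar p$ as $p^*$ plus the orthogonal projection of $p-p^*$ onto $Z_0$. By Lemma~\ref{lem:plan}(a), $\|\bar p-p\|=O(\eps)$. The two $\gamma/2$ margins then follow from \eqref{eq:plan} and \eqref{eq:valid}. The entries of $\bar p$ sum to one, so it is a strategy. The vector $B^\top\bar p$ is constant, and averaging it over $q^+$ shows that the constant is $v$. Hence $\bar p\in P^*$.

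(a) Since $Gp^*=0$, independence gives
\[
\E p^{(s)}=(\Id-\eta G)^sp=p^*+(\Id-\eta G)^s(p-p^*).
\]
If $G$ vanishes on $Z$, this equals $\bar p$. Otherwise let $\mu>0$ be the least positive eigenvalue of $G$ on $Z$, which depends only on $A$. Then $\|\E p^{(K)}-\bar p\|\le2e^{-\mu\eta K}\le2e^{-\mu L^{3/2}}=O(T^{-2})$.

(b) We have $\|\tilde p\|\le\prod_s(1+\eta\|G_s\|)$ and $\E\|G_s\|^2=O(1)$. By independence, $\E\|\tilde p\|^2\le(1+O(\eta))^K=\exp(O(L^{3/2}))$.

(c) Let $\mathcal G$ be the event that every entry of all $4K$ estimates has error at most $L/\sqrt{k_1}$. Its complement has probability at most $8Kml\exp(-L^2/(2\sigma^2))$. On $\mathcal G$ we have $\|G_s-G\|\le\rho$ for all $s$, where $\rho=O(L^{5/2}/\sqrt T)$. The error $e_s=p^{(s)}-\E p^{(s)}$ belongs to $Z$ and satisfies
\[
e_s=(\Id-\eta G)e_{s-1}-\eta(G_s-G)p^{(s-1)},\qquad e_0=0 .
\]
Since $\|\E p^{(s)}\|\le3$, it follows that $3+\|e_s\|\le(1+\eta\rho)(3+\|e_{s-1}\|)$. Therefore $\|e_K\|\le3((1+\eta\rho)^K-1)=O(L^4/\sqrt T)$. Combining this with (a) proves (c).
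\end{proof}

\subsection{The regret}
On $\mathcal V$, debiasing plays only pairs in $I\times J$. So $z,u,w,T'$ are determined by $\mathcal F$, and $|z|+\|u\|_1+\|w\|_1=O(L^2)$.

On $\mathcal V\cap\mathcal G$, each entry of $W$ on $I\times J$ is at least $T\gamma^2/5=TL^{-1/4}/5$. Each pair has been played only $O(T/L)$ times before commitment. Filling up therefore succeeds, and
\begin{equation}\label{eq:counts}
n=z+W+O(1)=T\bar p\bar q^\top+O(\sqrt TL^4).
\end{equation}
Thus $D_T=O(\sqrt TL^4)$ except with probability $O(1/T)$. Since always $D_T=O(T)$, we get $\E D_T^2=O(TL^8)$.

On $\mathcal V$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:debias}(b),(c) give
\[
\E\big[(T+\|W\|)\,\mathbb I\{\mathcal G^c\}\mid\mathcal F\big]\le T\exp\big(O(L^{3/2})-\Omega(L^2)\big)=o(1).
\]
We may therefore take expectations in the first equality of \eqref{eq:counts}. By \eqref{eq:W}, independence and Lemma~\ref{lem:debias}(a),
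\begin{equation}\label{eq:mean}
\E[n\mid\mathcal F]=z+T'\bar p\bar q^\top+u\bar q^\top+\bar pw^\top+O(1)\qquad\text{on }\mathcal V .
\end{equation}

We now bound $R_T^{\min}$; the other player is symmetric. Let $Y_j=\sum_t(A(i_t,j_t)-A(i_t,j))$, so that $R_T^{\min}=\max_j\E Y_j$. Write $\langle z,A\rangle=\sum_{i,j}z_{ij}A(i,j)$. The vectors $u,w$ have zero sum and are supported on essential actions, so $u^\top A\bar q=\bar p^\top Aw=0$. Then \eqref{eq:mean} gives
\begin{equation}\label{eq:Y}
\E[Y_j\mid\mathcal F]=\langle z,A\rangle-\big(A^\top(z\one+u)\big)_j-T'\beta_j(\bar p)+O(1)\qquad\text{on }\mathcal V .
\end{equation}
The right side is at most $O(L^2)$. It is negative for $j\notin J$, because then $\beta_j(\bar p)\ge\gamma/2$. If all actions are essential, then $z$, $u$ and $\beta_j(\bar p)$ vanish, so the right side is $O(1)$. The event $\mathcal V^c$ contributes $O(T)\Prob(\mathcal V^c)=O(1)$, which proves the bounded regret claim.

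It remains to evaluate \eqref{eq:Y} on $\mathcal E$ for $j\in J$. On that event, $z$ consists of the initial exploration outside the block and the tests of inessential actions. Lemma~\ref{lem:plan}(b) gives $h(d_i)=2\sigma^2Lg_i+O(L\sqrt\gamma)$ for $i\notin I$, and similarly for columns. Hence
\begin{equation}\label{eq:z}
z=2\sigma^2L\,\big(g\bar q^\top+\bar p(g')^\top\big)+O(L\sqrt\gamma).
\end{equation}
The same lemma gives $\alpha_i(\bar q)=\alpha_i^\circ+O(\sqrt\gamma)$ and $\beta_j(\bar p)=\beta_j^\circ+O(\sqrt\gamma)$, so
\begin{equation}\label{eq:zA}
\langle z,A\rangle=|z|v+2\sigma^2L(\omega_y-\omega_x)+O(L\sqrt\gamma).
\end{equation}

The vector $2\sigma^2Lu^\circ$ is feasible in the program defining $u$, since either $u^\circ=0$ or $|z|=\Omega(L)$. By \eqref{eq:z}, $z\one=2\sigma^2L(g+|g'|\bar p)+O(L\sqrt\gamma)$. Thus \eqref{eq:kkt} yields
\[
\min_{j\in J}\big(A^\top(z\one+2\sigma^2Lu^\circ)\big)_j\ge|z|v-2\sigma^2L\omega_x-O(L\sqrt\gamma).
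\]
Exchanging $A$ and $\hat A$ changes the objective at any feasible point by at most $\eps(|z|+|z|/\gamma)=O(L\gamma)$. The chosen $u$ therefore also satisfies
\begin{equation}\label{eq:u}
\min_{j\in J}\big(A^\top(z\one+u)\big)_j\ge|z|v-2\sigma^2L\omega_x-O(L\sqrt\gamma).
\end{equation}

Substituting \eqref{eq:zA} and \eqref{eq:u} into \eqref{eq:Y} gives $\E[Y_j\mid\mathcal F]\le2\sigma^2\omega_yL+O(L\sqrt\gamma)$ on $\mathcal E$. So for every column $j$,
\[
\E Y_j\le2\sigma^2\omega_yL+O(L^{15/16})+O(L^2)\Prob(\mathcal E^c)+O(T)\Prob(\mathcal V^c).
\]
The last two terms are $O(1)$ by Lemma~\ref{lem:events}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
(a) Let $p_T=N/T$ and $q_T=N'/T$ be the empirical strategies, and fix $\delta\in(0,1)$. For a row $i\notin I$ and a positive integer multiple $a$ of $\delta$, put $\theta=a+\delta$ and
\[
n_a=(1-\delta)\frac{2\sigma^2L}{\theta^2},\qquad F=\{\alpha_i(q_T)\le a,\ N_i\le n_a\}.
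\]
We first show that $\Prob_A(F)\to0$.

Let $A'$ be $A$ with $\theta$ added to every entry of row $i$. On $F$,
\[
(A'q_T)_i\ge v+\delta,\qquad \min_j\big((A')^\top p_T\big)_j\le v+\theta n_a/T .
\]
So $D_T$, evaluated in $A'$, is at least $\delta T/2$ on $F$ for large $T$. Stability and Markov's inequality give $\Prob_{A'}(F)\le T^{-1+o(1)}$.

The log-likelihood ratio of the history is
\[
\Lambda=\ln\frac{d\Prob_A}{d\Prob_{A'}}=\frac{\theta^2N_i}{2\sigma^2}-\frac\theta{\sigma^2}\sum_{t:i_t=i}\big(r_t-A(i_t,j_t)\big).
\]
On $F$ the first term is at most $(1-\delta)L$, and the sum equals its restriction to the first $\lfloor n_a\rfloor$ plays of row $i$. Under $A$ that restriction is a martingale sum of variance $O(L)$. Chebyshev's inequality gives $\Prob_A(F,\Lambda>(1-\delta/2)L)\to0$. Therefore
\[
\Prob_A(F)\le T^{1-\delta/2}\,\Prob_{A'}(F)+o(1)\to0 .
\]

The gaps $\alpha_i(q_T)$ are bounded, so finitely many values of $a$ cover their range. Hence, with probability tending to one,
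\[
N_i\ge\frac{(1-\delta)2\sigma^2L}{(\max\{\alpha_i(q_T),0\}+2\delta)^2}\qquad\text{for all }i\notin I .
\]
Also $\max_i(Aq_T)_i-v\le D_T/T$, which tends to zero in probability by stability at $A$. By Lemma~\ref{lem:hoff}, with probability tending to one there is $q\in Q^*$ such that $\alpha_i(q_T)\le\alpha_i(q)+\delta$ for all $i$.

Convexity gives $b/x^2\ge3/b-2x/b^2$ for $b,x>0$. On the intersection of the two events above, this inequality and \eqref{eq:foc} imply
\[
\frac{\sum_{i\notin I}\alpha_i^\circ N_i}{(1-\delta)2\sigma^2L}
\ge\sum_{i\notin I}\frac{\alpha_i^\circ}{(\alpha_i(q)+3\delta)^2}
\ge3\omega_x-2\sum_{i\notin I}g_i(\alpha_i(q)+3\delta)
\ge\omega_x-6\delta|g| .
\]
The left side is always nonnegative. Taking expectations, then $T\to\infty$, then $\delta\to0$, we obtain $\liminf_TL^{-1}\sum_{i\notin I}\alpha_i^\circ\E N_i\ge2\sigma^2\omega_x$. The columns are symmetric, and \eqref{eq:basic} proves (a).

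(b) By symmetry, suppose that row $i$ is inessential. Let $A'$ be $A$ with $\theta=1+\max A-\min A$ added to that row. Then $i$ is the only essential row of $A'$. Consistency and \eqref{eq:basic}, applied in each game, give $\E_AN_i\le T^{o(1)}$ and $\E_{A'}[T-N_i]\le T^{o(1)}$. Lemma~\ref{lem:com} and \eqref{eq:basic} yield $\liminf_TR_T/L\ge2\sigma^2\alpha_i^\circ/\theta^2>0$. \qed

\section{Proof of Theorem \ref{thm:guard}}\label{app:guard}
To \emph{fall back} means to start Tsallis-INF for both players and run it until the end. With $m$ actions and payoffs in $[-1,1]$, Tsallis-INF has expected regret at most an absolute constant times $\sqrt{mT}$ relative to each fixed action, against any opponent \cite{zimmert}; see also \cite[Theorem~1]{ito25}.

\paragraph{The variant.} Fall back from the start if $mlL^2>\sqrt T$ or $T<T_0$, where $T_0$ is a sufficiently large absolute constant. Otherwise run Algorithm~\ref{alg:vd}, and fall back if recovery yields no plan.

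Collect the debiasing samples in sweeps, each of which plays every pair of $\hat I\times\hat J$ once. Let $\bar B_k$ be the mean of the first $k$ sweeps. The duality gap of $(p',q')$ in a matrix $M$ is $\max_i(Mq')_i-\min_j(M^\top p')_j$. Call strategies $p',q'$ on $\hat I,\hat J$ \emph{$k$-safe} if they lie within $\ell_1$ distance $\gamma/2$ of $p,q$ and their duality gap in $\bar B_k$ is at most $L^4/\sqrt k$.

After sweep $k$, find a $k$-safe pair by linear programming, and abort if there is none. After the last sweep, also abort unless $(\tilde p,\tilde q)$ is safe. To \emph{abort} after sweep $k$, take the most recently found safe pair $(p',q')$, fill up to $\tau p'(q')^\top$ with $\tau=\lceil4(k+L^2)/\gamma^2\rceil$, and fall back.

These steps are well defined for $T\ge T_0$. The pair $(p,q)$ is $1$-safe, so an abort has $k\ge2$. Every pair is played at most $L^2$ times before debiasing, so $|z|\le\sqrt T$, and the target $\tau p'_iq'_j\ge k+L^2$ is at least the current count. The total number of sweeps lies in $[4T/L,8T/L]$, so $\tau\le T/2$. Finally, if $(\tilde p,\tilde q)$ is safe, then on the block $W_{ij}\ge T'\gamma^2/4-2\sqrt T/\gamma\ge8T/L+L^2$, so commitment succeeds.

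\paragraph{The uniform bound.} Constants in this paragraph are absolute, and we may assume that the variant does not fall back from the start. The first part of the proof of Lemma~\ref{lem:events} shows that an invalid plan is used with probability at most $(m+l+2ml)/T$. By Lemma~\ref{lem:tail}, except with probability $2ml/T$, every entry of every $\bar B_k$ has error at most $2\sqrt{L/k}$. These exceptional events cost $O(ml)=O(\sqrt T)$.

Outside them, let $(p',q')$ be $k$-safe. For $i\notin\hat I$, validity gives
\[
(Aq')_i\le\hat v+5\eps-\gamma/2<\hat v-5\eps\le v .
\]
So every best reply to $q'$ lies in $\hat I$, and likewise every best reply to $p'$ lies in $\hat J$. The duality gap of $(p',q')$ in $A$ is therefore at most $2L^4/\sqrt k$.

Rounds with counts $\tau p'(q')^\top$ cost either player at most $\tau$ times this gap. An abort thus costs at most $\tau\min\{2,2L^4/\sqrt{k-1}\}=O(\sqrt TL^5)$. In a commitment, the term $T'\tilde p\tilde q^\top$ costs at most $2TL^4/\sqrt{4T/L}=O(\sqrt TL^5)$. The terms involving $z,u,w$ and the rounding cost $O(\sqrt T/\gamma)$. Falling back costs $O(\sqrt{(m+l)T})$. Adding these proves the uniform bound.

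\paragraph{The instance-dependent bounds.} Fix $A$ and take $T$ large. Suppose that $\mathcal V\cap\mathcal G$ and the above error bounds for $\bar B_k$ hold. Then $(\bar p,\bar q)$ is $k$-safe for every $k$. By Lemma~\ref{lem:debias}(c), $\tilde p,\tilde q$ are strategies within $O(\eps)$ of $p,q$, and their duality gap in the final $\bar B_k$ is $O(L^4/\sqrt T)$. The final threshold is at least $L^{9/2}/\sqrt{8T}$, so they are safe too. Hence the variant agrees with Algorithm~\ref{alg:vd} except with probability $O(1/T)$. This changes the regrets by $O(1)$ and $\E D_T^2$ by $O(T)$. \qed

\section{Proof of Theorem \ref{thm:pure}}\label{app:pure}
(a) Take $T$ large. The maximin row and the minimax column of $A$ are unique, so an accurate estimate gives $(\hat\imath,\hat\jmath)=(i^*,j^*)$.

We first bound the probability of a wrong commitment. By Lemma~\ref{lem:tail}, except with probability $2(m+l)/T$, each mean formed in line 5 from $\lceil h(d)\rceil$ samples has error at most $d$. Suppose that this holds and that the candidate is accepted. Put $b=A(\hat\imath,\hat\jmath)$, so that $|b-\hat A(\hat\imath,\hat\jmath)|\le3\eps$. The pair selected in row $i$ satisfies
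\[
A(i,j)\le\hat A(i,j)+2\eps+\hat\Delta^*_{ij}-\gamma=\hat A(\hat\imath,\hat\jmath)+2\eps-\gamma<b .
\]
Similarly, the pair selected in each column has payoff above $b$.

Thus $\hat\imath\ne i^*$ implies $v<b$, and $\hat\jmath\ne j^*$ implies $v>b$. These cannot both occur. If only $\hat\imath\ne i^*$, then $b=A(\hat\imath,j^*)\le v$, a contradiction, and the remaining case is symmetric. So the accepted candidate is correct. A recovery estimate is inaccurate with probability at most $2ml/T$. Wrong commitments therefore contribute $O(1)$ to the regret.

As in Lemma~\ref{lem:events}, the first estimate is accurate with probability $1-O(L^{-2})$. In that case $\hat\Delta^*=\Delta^*+O(\eps)$ and $\hat c=c+O(\eps)$. The pairs admissible in lines 3 and 4 are then exactly the true witnesses. A check can fail only through an error larger than $\eps$ in a mean of $\Omega(L)$ samples, which has probability $\exp(-\Omega(\sqrt L))$.

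When all checks pass, plays of $(i^*,j^*)$ are free, exploration costs $O(L^{3/4})$, and the selected pairs cost $2\sigma^2L(\kappa_c+O(\gamma))$. In all cases at most $O(L^{3/2})$ rounds precede commitment, so the remaining events contribute $O(1)$. Since $L\gamma=L^{7/8}$, the bound follows.

The same argument shows that $\E n_{ij}=o(T)$ for $(i,j)\ne(i^*,j^*)$. If the NE is strict, the maxima in $R_T^{\max}$ and $R_T^{\min}$ are thus eventually attained at $i^*$ and $j^*$. This gives $R_T=R_T^{\rm ext}$.

(b) We may assume that the lower limit is finite. Since $c_{ij}>0$ off the equilibrium, there is a sequence of horizons attaining it along which $\E_An_{ij}/L\to\nu_{ij}<\infty$ for all $(i,j)\ne(i^*,j^*)$.

Fix $i\ne i^*$ and $\delta>0$ such that no entry of $A$ equals $v+\delta$. Change only row $i$, setting
\[
A'(i,j^*)=v+\delta,\qquad A'(i,j)=\max\{A(i,j),v+2\delta\}\quad(j\ne j^*).
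\]
Then $(i,j^*)$ is a strict NE of $A'$, so $A'\in\mathcal U$. All three costs of $A'$ are positive at every other pair. The hypothesis on the algorithm gives $\E_An_{ij^*}\le T^{o(1)}$ and $\E_{A'}[T-n_{ij^*}]\le T^{o(1)}$. Applying Lemma~\ref{lem:com} and letting $\delta\to0$, we obtain
\[
\sum_{j:\Delta^*_{ij}>0}\nu_{ij}(\Delta^*_{ij})^2\ge2\sigma^2,
\qquad\text{and hence}\qquad
\sum_{j:\Delta^*_{ij}>0}c_{ij}\nu_{ij}\ge2\sigma^2\min_{j:\Delta^*_{ij}>0}\frac{c_{ij}}{(\Delta^*_{ij})^2}.
\]
The symmetric inequality holds for each column $j\ne j^*$, over its pairs with $\Delta^*_{ij}<0$. These $m+l-2$ sets of pairs are disjoint. Summing the inequalities gives $\liminf_TR_T^c/L=\sum_{(i,j)\ne(i^*,j^*)}c_{ij}\nu_{ij}\ge2\sigma^2\kappa_c$. \qed

\end{document}
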